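# One Sort Suffices: A Short Proof of the O(k) Guarantee for Two-Hop Circles of Trust

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *Maximum Circle of Trust* problem, a user chooses which friends receive a message. The goal is to maximize expected visibility while each of $k$ unwanted targets learns the message with at most a prescribed probability. For two-hop propagation (2-MCT), Dinh, Shen and Thai obtained a randomized $8k$-approximation by rounding a linear program.

We prove their theorem in two lines of inequalities, using a classical greedy rule. The algorithm is deterministic, and its analysis needs no linear programming theory, probabilistic estimate or case distinction. The factor is $2k+1$ with exact real arithmetic, and $2k+2$ in polynomial bit complexity for rational input. A separate, longer argument improves the exact-arithmetic factor to $k+1$. We also adapt a known reduction to show that 2-MCT has no polynomial-time $k^{1-\epsilon}$-approximation for any fixed $\epsilon>0$, unless P = NP.

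**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Circle of trust, multidimensional knapsack, greedy algorithms, inapproximability

## 1. INTRODUCTION

A member of an online social network can decide who receives a post, but cannot decide who talks about it afterwards. Each additional recipient therefore brings both a larger audience and a greater chance of a leak.

Suppose that Dana wants to tell her friends about a job offer before her $k$ colleagues hear of it. Some friends know none of these colleagues, while others chat with several of them every day. A natural plan is to rank the friends by risk per unit of visibility, and to go down the list, telling each friend whom she can still afford to tell. How much can she lose by doing so?

Dinh, Shen and Thai [5] formalized the choice of recipients as the Maximum Circle of Trust (MCT) problem. Their main approximation theorem [5, Theorem 1] gives a randomized $O(k)$-approximation for two hops, with factor $8k$ against a linear programming (LP) relaxation. We show that Dana's plan proves this theorem directly, once it is compared with the option of telling a single friend. This paper contains the following results, all for two-hop propagation.

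- **The short proof.** A deterministic greedy algorithm achieves factor $2k+1$ against the LP relaxation with exact real arithmetic, and $2k+2$ in polynomial bit complexity for rational input (Theorem 1). As usual, friends who violate a threshold on their own are deleted first. The LP is never solved.
- **Tightness of the exponent.** Factor $k^{1-\epsilon}$ is NP-hard to achieve (Theorem 2). This carries a packing reduction from [3] over to 2-MCT and implies both hardness bounds of [5].
- **A sharper constant.** With exact arithmetic, the same algorithm achieves $k+1$ (Theorem 3), the factor known from rounding an optimal LP vertex. Theorem 1 does not depend on this refinement.

The greedy rule and the order of the guarantee are known from the knapsack literature. What we offer is the analysis.

Section 2 states the problem. Section 3 gives the short proof and the hardness result, and Section 4 improves the constant. Section 5 compares the proof with earlier ones and credits its ingredients. Section 6 concludes.

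## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Two-Hop Leakage Model

We use the sharing-mentioning model of [5]. A source $s$ has unwanted targets $T=\{t_1,\dots,t_k\}$, where $k\ge1$, and a set $F=N(s)\setminus T$ of $n$ other friends. If $s$ shares with $u\in F$, then $u$ sees the message with probability $a_u$. Having seen it, $u$ mentions it to $t_j$ with probability $p_{uj}$, which is zero when there is no edge. In [5] these numbers are written $a_{su}$ and $p_{ut_j}$.

Within two hops, a share followed by a mention is the only way to reach a target. Edges act independently, so sharing with $S\subseteq F$ leaks the message to $t_j$ with probability

$$\ell_j(S)=1-\prod_{u\in S}(1-a_up_{uj}).$$

### 2.2 Problem Definition

**PROBLEM 1 (2-MCT).** *Given the probabilities above and thresholds $\tau_1,\dots,\tau_k\in[0,1)$, call $S\subseteq F$ safe if $\ell_j(S)\le\tau_j$ for every $j$. Find a safe set of maximum visibility $a(S)=\sum_{u\in S}a_u$.*

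We delete every friend $u$ for whom $a_u=0$ or $\{u\}$ is unsafe. This leaves the optimum $\mathsf{OPT}$ unchanged. The rounding in [5] also needs unsafe singletons to be absent, since they can never survive it. If nobody remains, the empty set is optimal, so we assume $F\ne\emptyset$.

## 3. GREEDY ALGORITHM FOR 2-MCT

### 3.1 Mathematical Programming Formulation

As in [5], logarithms make the constraints linear. For $\tau_j>0$, put

$$w_{uj}=\frac{\ln(1-a_up_{uj})}{\ln(1-\tau_j)}\in[0,1].$$

For $\tau_j=0$, no remaining friend can leak to $t_j$, and we put $w_{uj}=0$. A set is then safe exactly when its indicator vector $x$ satisfies

$$\sum_{u\in F}w_{uj}x_u\le1\qquad(j=1,\dots,k).\tag{1}$$

Call $x\in[0,1]^F$ *feasible* if it satisfies (1). Let $\mathsf{OPT}_{\mathsf{LP}}\ge\mathsf{OPT}$ be the maximum of $\sum_u a_ux_u$ over feasible $x$.

Define the *risk* of a friend as $r_u=\sum_j w_{uj}$, and write $r(S)=\sum_{u\in S}r_u$. An unsafe set violates at least one constraint, while a feasible vector satisfies all $k$. Hence

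$$r(S)>1\ \text{ for unsafe }S,\qquad\quad\sum_u r_ux_u\le k\ \text{ for feasible }x.\tag{2}$$

### 3.2 Approximation Algorithm

```
Input : 2-MCT instance
Output: A safe set of friends
1  C ← ∅
2  for each u ∈ F, in non-decreasing order of r_u / a_u
3      if C ∪ {u} is safe then C ← C ∪ {u}
4  v ← a friend with the largest a_v
5  return whichever of C and {v} has larger visibility
```
**Algorithm 1: Greedy by Risk per Unit of Visibility**

Both candidates in line 5 are safe. From now on, $C$ is the final greedy set and $M$ is the visibility of the output. Thus $a(C)\le M$, and $a_u\le M$ for every $u$. Let $C_u\subseteq C$ be the set of friends accepted before $u$ is examined.

**LEMMA 1.** *Every rejected friend $u$ satisfies $a_u<2Mr_u$.*

**PROOF.** The set $S=C_u\cup\{u\}$ is unsafe, and none of its members has a larger ratio of risk to visibility than $u$. By (2),

$$1<r(S)\le\frac{r_u}{a_u}\,a(S)\le\frac{r_u}{a_u}\cdot2M.\qquad\square$$

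**THEOREM 1.** *There is a deterministic $O(k)$-approximation algorithm for 2-MCT. With exact real arithmetic, Algorithm 1 satisfies $\mathsf{OPT}_{\mathsf{LP}}\le(2k+1)M$.*

**PROOF.** For every feasible $x$, Lemma 1 and (2) give

$$\sum_u a_ux_u\;\le\;a(C)+2M\sum_{u\notin C}r_ux_u\;\le\;(2k+1)M.\qquad\square$$

**Running time and precision.** The algorithm uses $O(nk+n\log n)$ operations, counting a logarithm as one operation.

For rational input, exact logarithms are unnecessary. The safety tests compare products of rationals and can be done exactly in polynomial time. For the sort, use rationals $r'_u$ with $r_u\le r'_u\le(1+\frac1{2k})r_u$. These are computable in polynomial time: zero terms are recognized exactly, and $-\ln(1-q)\ge q$ shows that polynomially many bits suffice for the others. Now (2) holds for $r'$ with $k+\frac12$ in place of $k$, so the same proof gives factor $2k+2$.

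Both factors are below $8k$ for every $k\ge1$. They hold against the same LP bound as in [5], and they hold on every run.

### 3.3 Hardness of Approximation

We next show that the exponent of $k$ cannot be lowered. We use Zuckerman's theorem [13]: for every fixed $\epsilon>0$, it is NP-hard to approximate the maximum clique of an $n$-vertex graph within $n^{1-\epsilon}$. By complementation, the same holds for independent sets. The construction adapts the reduction of Chekuri, Quanrud and Torres [3], which uses one packing constraint per vertex.

**THEOREM 2.** *Unless P = NP, 2-MCT has no polynomial-time $k^{1-\epsilon}$-approximation for any fixed $\epsilon>0$, even when all $a_u=1$ and all $\tau_j=1/2$.*

**PROOF.** Given a graph $H$ on $\{1,\dots,n\}$, create a friend $u$ and a target $t_u$ for each vertex $u$, so that $k=n$. Set $p_{uu}=1/2$. For $v\neq u$, set $p_{vu}=1/(2n)$ if $v$ is adjacent to $u$ in $H$, and $p_{vu}=0$ otherwise.

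Consider a set $S$ of friends. If $u\notin S$, the union bound gives $\ell_u(S)\le(n-1)/(2n)<1/2$. If $u\in S$, then $u$ alone uses up the threshold of $t_u$, so $\ell_u(S)\le1/2$ exactly when $S$ contains no neighbor of $u$.

The safe sets are therefore the independent sets of $H$, and visibility equals cardinality. A $k^{1-\epsilon}$-approximation for 2-MCT would approximate the maximum independent set within $n^{1-\epsilon}$. □

This implies the bounds of [5, Theorem 2], namely $k^{1/4-\epsilon}$ unless P = NP and $k^{1/2-\epsilon}$ unless NP = ZPP.

## 4. A SHARPER ANALYSIS

The proof of the main theorem is complete. This section shows that the greedy algorithm also matches the constant of LP vertex rounding. We use the standard method of dual fitting, assigning a price to each target.

**THEOREM 3.** *With exact real arithmetic, Algorithm 1 satisfies $\mathsf{OPT}_{\mathsf{LP}}\le kM+a(C)\le(k+1)M$.*

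**PROOF.** Keeping the weights $w_{uj}$ fixed, rescale the objective so that $M=1$. Put $\lambda_u=a_u/r_u\in(0,\infty]$. Assign each rejected friend $u$ to one target $j$ that caused the rejection, so that

$$\sum_{v\in C_u}w_{vj}>1-w_{uj}.\tag{3}$$

Since $C_u$ is safe, $w_{uj}>0$ and $\lambda_u$ is finite. Every $v\in C_u$ has $\lambda_v\ge\lambda_u$. Hence

$$\lambda_uw_{uj}\le a_u\le1,\qquad\lambda_u(1-w_{uj})\le\lambda_u\,r(C_u)\le a(C_u)\le1.\tag{4}$$

Let $y_j\ge0$ be the largest value of $\lambda_u(1-w_{uj})$ among friends assigned to $j$, or zero if there are none. For every friend $u$, define the price $\pi_u=\sum_j(1+y_j)w_{uj}$.

*Rejected friends.* Let $u$ be assigned to $j$, and abbreviate $\lambda=\lambda_u$ and $w=w_{uj}$. By (4),

$$0\le(1-\lambda w)\bigl(1-\lambda(1-w)\bigr)=1-\lambda+\lambda^2w(1-w).$$

Thus $1-1/\lambda\le\lambda w(1-w)\le wy_j$. Since $0<a_u\le1$, we get $a_u-r_u=a_u(1-1/\lambda)\le wy_j$. Consequently $a_u\le\pi_u$.

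*Accepted friends.* If $u$ attains the maximum defining $y_j$, then $1+y_j=1+\lambda_u-\lambda_uw_{uj}\ge\lambda_u$ by (4). Together with (3), this gives

$$y_j\le\lambda_u\sum_{v\in C_u}w_{vj}\le\sum_{v\in C}w_{vj}\min\{\lambda_v,1+y_j\}.$$

The last expression also bounds $y_j$ when nobody is assigned to $j$. When we sum over $j$, each $v\in C$ contributes at most $a_v$ and at most $\pi_v$. Therefore $\sum_jy_j\le\sum_{v\in C}\min\{a_v,\pi_v\}$.

Combining the two parts, every feasible $x$ satisfies

$$\begin{aligned}\sum_u a_ux_u&\le\sum_u\pi_ux_u+\sum_{v\in C}\bigl(a_v-\min\{a_v,\pi_v\}\bigr)\\&\le\Bigl(k+\sum_jy_j\Bigr)+\Bigl(a(C)-\sum_jy_j\Bigr)=k+a(C).\end{aligned}$$

Undoing the scaling proves the theorem. □

## 5. RELATED WORK

The problem, its linearization and its first $O(k)$ guarantee are taken from Dinh et al. [5]. Their proof follows the sampling-and-alteration scheme of Bansal et al. [1]. That scheme also gives a bound in terms of column sparsity, which is not part of the theorem in [5] and which we do not reprove.

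By (1), 2-MCT is a $k$-dimensional knapsack problem. Doron-Arad et al. [6] list the $O(k)$ bounds of Srinivasan [11] and Caprara et al. [2] as the best known when the dimension is part of the input. The shortest published argument that we know uses an optimal LP vertex, which has at most $k$ fractional coordinates. Taking the better of its integral part and a single item gives factor $k+1$; see Frieze and Clarke [7], Caprara et al. [2] and the exposition of Pritchard [9]. That argument is brief, but it rests on the structure of vertices and on polynomial-time linear programming.

The closest combinatorial proof is due to Yu et al. [12]. They achieve a $1/(2k+1)-\epsilon$ fraction of the optimum in the more general setting of streaming monotone submodular maximization. Our final summation, which charges rejected items to the $k$ budgets, already appears in their work, as does the constant $2k+1$. They impose a density threshold derived from a guess of the optimum. In Lemma 1, the threshold follows from the rejection itself. Table 1 lists what each proof requires.

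**Table 1: Ingredients of the proofs**

| Proof | Factor | Algorithm needs | Analysis needs |
|---|---|---|---|
| Random rounding [1, 5] | $8k$ in expectation | LP solver, sampling, repair | Large and small items, Markov's inequality, union bound |
| Vertex rounding [2, 7] | $k+1$ | LP solver returning a vertex | Rank argument, polynomial-time solvability of LP |
| Thresholding [12] | $2k+1+\epsilon$ | Grid of guesses for $\mathsf{OPT}$ | Large-item lemma, two cases on the load, range of guesses |
| Theorem 1 | $2k+1$ | One sort, one scan | Lemma 1 and one summation |

Comparing a density-greedy solution with the best single item is the textbook method for one knapsack [8]. Ranking items by summed normalized weights is a standard heuristic for several knapsacks [8, 10]. One can also obtain an $O(k)$ bound by summing the constraints and applying Dantzig's solution of the fractional knapsack problem [4], a route that we regard as folklore. Our proof is a modest shortening of that route: it singles out no break item and needs no optimality property of a greedy prefix. We are not aware of an earlier proof of the bound $k+1$ for this greedy rule when $k\ge2$.

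## 6. CONCLUDING REMARKS

The $O(k)$ guarantee for 2-MCT follows from two facts: an unsafe set has risk above $1$, and a safe set has risk at most $k$. Sorting by risk per unit of visibility turns these facts into an algorithm, and Theorem 2 shows that the exponent of $k$ is optimal unless P = NP.

Our results concern two hops only. With three or more hops, leakage paths through different friends can share edges, so the linear description (1) no longer applies.

## 7. REFERENCES

[1] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8(24):533–565, 2012. Preliminary version in IPCO 2010.

[2] A. Caprara, H. Kellerer, U. Pferschy, and D. Pisinger. Approximation algorithms for knapsack problems with cardinality constraints. *European Journal of Operational Research*, 123(2):333–345, 2000.

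[3] C. Chekuri, K. Quanrud, and M. R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. *Mathematical Programming*, 183:195–214, 2020.

[4] G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

[5] T. N. Dinh, Y. Shen, and M. T. Thai. The walls have ears: Optimize sharing for visibility and privacy in online social networks. In *CIKM*, 2012.

[6] I. Doron-Arad, A. Kulik, and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

[7] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research*, 15(1):100–109, 1984.

[8] H. Kellerer, U. Pferschy, and D. Pisinger. *Knapsack Problems*. Springer, 2004.

[9] D. Pritchard. An LP with integrality gap $1+\epsilon$ for multidimensional knapsack. arXiv:1005.3324, 2010.

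[10] J. Puchinger, G. R. Raidl, and U. Pferschy. The multidimensional knapsack problem: Structure and algorithms. *INFORMS Journal on Computing*, 22(2):250–265, 2010.

[11] A. Srinivasan. Improved approximations of packing and covering problems. In *STOC*, 1995.

[12] Q. Yu, E. L. Xu, and S. Cui. Streaming algorithms for news and scientific literature recommendation: Submodular maximization with a $d$-knapsack constraint. arXiv:1603.05614, 2016.

[13] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
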